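\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\res}{\upharpoonright}
\newcommand{\non}{\operatorname{non}({\mathcal N})}
\newcommand{\cov}{\operatorname{cov}({\mathcal N})}
\newcommand{\err}{\operatorname{err}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\F{{\mathbb F}}
\def\e{\varepsilon}

\begin{document}
\title{Predictive PAC learnability: the passage from i.i.d.\ to exchangeable inputs is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov has shown that a universally separable uniform Glivenko--Cantelli class remains learnable, in a predictive sense, when i.i.d.\ inputs are replaced with exchangeable ones. We examine how far his two hypotheses can be relaxed. Separability may be replaced with the image admissible Souslin property. However, if it is dropped altogether, or if the Glivenko--Cantelli property is weakened to PAC learnability, the statement becomes independent of ZFC. We give two examples: a uniform Glivenko--Cantelli class of compact sets of VC dimension at most two, and a single neuron $(a,b)\mapsto\psi(az+b)$ with one real weight $z$ and an explicit semicontinuous activation $\psi$. Both are PAC learnable under i.i.d.\ inputs, provably in ZFC. Under the Continuum Hypothesis they are learnable under exchangeable inputs, as is every PAC learnable class. In the random real model, no rule learns either of them from exchangeable inputs to any accuracy $\e<1/2$ with any confidence above $1/2$, whatever the sample size.
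\end{abstract}

\section{Introduction}

By de Finetti's theorem, an exchangeable sequence $X_1,X_2,\ldots$ is a mixture of i.i.d.\ sequences. It is natural to expect that a learning guarantee valid under every i.i.d.\ law can be integrated, giving a guarantee under every exchangeable law. Building on a theorem of Berti and Rigo \cite{BR}, Pestov \cite{P10} found a suitable formulation. In his model of {\em predictive PAC learnability}, the error of a hypothesis is measured at $X_{n+1}$, conditionally on $X_1,\ldots,X_n$. He proved (\cite{P10}, Theorem 4.2) that a function class is learnable in this sense under all exchangeable inputs, provided that it is uniform Glivenko--Cantelli and universally separable.

Neither hypothesis looks essential. Pestov asks whether separability can be relaxed, for instance to the image admissible Souslin property, and whether every consistent rule will do. The abstract and the introduction of \cite{P10} state the result for all universally separable {\em PAC learnable} classes, which for real-valued functions is a wider family than the one treated in the theorem. Shalizi and Kontorovich \cite{SK} later passed from learnable processes to arbitrary mixtures of them, conditioning on the mixture component and expressly leaving measurability aside.

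We show that the Souslin property is indeed sufficient, with every consistent rule, but that neither hypothesis can be discarded on the basis of the usual axioms of set theory (ZFC). Under the Continuum Hypothesis (CH), every PAC learnable class is predictively PAC learnable. In the random real model, there are two classes which are easy to learn from i.i.d.\ inputs and which no rule learns from exchangeable ones. The first is a uniform Glivenko--Cantelli concept class in which each point belongs to at most two concepts. The second is a Borel family of functions with one real parameter. Both can be enlarged to universally separable PAC learnable function classes. In particular, the statement in the abstract of \cite{P10} is not a theorem of ZFC.

The reason is easy to describe. Cut the domain into continuum many finite pieces, or fibres. An i.i.d.\ sample visits a fibre twice only if that fibre has positive measure, so a given distribution tests the learner's behaviour inside just countably many fibres. An exchangeable sequence can choose a fibre at random and stay there for ever. The learner must then solve continuum many finite problems, in a way that is measurable along every target. Whether this can be done depends on the set-theoretic universe.

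Set theory has entered learning theory before. Durst and Dudley \cite{DD} and Blumer {\em et al.} \cite{BEHW} used CH to construct classes of VC dimension one for which uniform convergence, or a particular consistent rule, fails. Campos, Fernandes and Rodrigues \cite{CFR} have recently removed CH from the latter example. In the opposite direction, Pestov \cite{P11} proved under Martin's Axiom that every VC class is PAC learnable. Independence of ZFC is known for the problem of estimating the maximum \cite{BHMSY} and for deterministic proper learning from positive examples \cite{BMM}. All these results concern i.i.d.\ inputs, and the negative ones restrict the learner. In our examples the i.i.d.\ problem is solved in ZFC, the learner may return any Borel function, and what is undecidable is the passage to mixtures.

Our set-theoretic tool comes from the study of strong Fubini theorems \cite{freiling,shipman}. The first example builds on the ``vertical-horizontal method'' of De Pauw \cite{depauw}, who attributes it to Fremlin.

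\section{Setting for learnability}

The domain $\Omega$ is a standard Borel space, and a {\em function class} $\mathscr F$ is a family of Borel functions $\Omega\to[0,1]$. Sets are identified with their indicators, and $[N]=\{1,\ldots,N\}$. For $\sigma\in\Omega^n$ we write $f\res\sigma$ for the sample $\sigma$ labelled by $f$.

A {\em learning rule} $\mathcal L$ is an arbitrary map from finite labelled samples to Borel functions $\Omega\to[0,1]$. It is {\em PAC} for $\mathscr F$, with sample complexity $s(\delta,\e)$, if for each $f\in\mathscr F$ and each probability measure $\mu$ the function
\[\sigma\mapsto \E_\mu\abs{{\mathcal L}(f\res\sigma)-f}\]
is $\mu^n$-measurable and exceeds $\e$ with probability at most $\delta$ once $n\geq s(\delta,\e)$. This is the measurability convention of \cite{P11}. In \cite{P10} the rule is required to be Borel as a map into each space $L^1(\mu)$. We call such rules {\em strongly measurable}.

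Let $P$ be the law of an infinite exchangeable sequence in $\Omega$, and let $P_\sigma$ be the conditional law of $X_{n+1}$ given $(X_1,\ldots,X_n)=\sigma$. The {\em predictive error} is
\[\err(\sigma)=\int\abs{{\mathcal L}(f\res\sigma)-f}\,dP_\sigma.\]

\begin{definition}
A rule is {\em predictively PAC} for $\mathscr F$ if for every $\e>0$ the outer probability $P^\ast\{\err>\e\}$ tends to zero as $n\to\infty$, uniformly over $f\in\mathscr F$ and exchangeable $P$. A class is {\em (predictively) PAC learnable} if it has a (predictively) PAC rule.

A class $\mathscr F$ is {\em unpredictable} if for every rule, every $n$, and all $\e,\delta\in(0,1/2)$ there are $f\in\mathscr F$ and an exchangeable $P$ with $P^\ast\{\err>\e\}>\delta$.
\end{definition}

Outer probability lets us treat all rules at once. On an unpredictable class, a rule whose predictive errors are measurable fails with ordinary probability greater than $\delta$. The range of $\e$ cannot be enlarged, since the constant hypothesis $1/2$ has error at most $1/2$.

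A class is {\em uniform Glivenko--Cantelli} if the largest deviation of an empirical mean from the corresponding expectation tends to zero in outer probability, uniformly over all i.i.d.\ laws. It is {\em universally separable} if all its members are pointwise limits of sequences from one countable subclass. It is {\em image admissible Souslin} \cite{dudley} if it can be written as $\{f_t\colon t\in T\}$, where $T$ is Polish and $(t,x)\mapsto f_t(x)$ is Borel.

To verify that a rule is PAC, we use the {\em leave-one-out principle} \cite{HLW}. Suppose that $\mathcal L$ ignores the order of the examples, and that among any $n+1$ points labelled by a member of $\mathscr F$ at most $k$ are predicted incorrectly from the other $n$. Suppose also that for all $f$ and $\mu$ the loss $\abs{{\mathcal L}(f\res\sigma)(x)-f(x)}$ is a $\mu^{n+1}$-measurable function of $(\sigma,x)$. By symmetry the expected loss is at most $k/(n+1)$, so $\mathcal L$ is PAC with $s(\delta,\e)=k/(\delta\e)$.

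For real-valued classes, universal separability is a weak restriction. This follows from the familiar observation that one real label can identify a function (cf.\ \cite{BLW}).

\begin{lemma}
\label{l:sep}
Let $\mathscr F$ be a class of upper semicontinuous functions on a locally compact Polish space, all taking values in one meagre set $Y\subseteq[0,1]$. There is a countable class $\mathscr G$ such that ${\mathscr F}\cup{\mathscr G}$ is universally separable, and every PAC rule for $\mathscr F$ yields one for ${\mathscr F}\cup{\mathscr G}$. Sample complexity and strong measurability are preserved.
\end{lemma}

\begin{IEEEproof}
Take a sequence $(h_k)$ of continuous $[0,1]$-valued functions, every tail of which is dense for uniform convergence on compact sets. Choose pairwise disjoint finite $1/k$-nets $Y_k$ of $[0,1]$ avoiding $Y$, and round $h_k$ to a Borel function $g_k$ with values in $Y_k$. Put ${\mathscr G}=\{g_k\}$. Each $f\in\mathscr F$ is a pointwise limit of continuous functions, hence of a subsequence of $(g_k)$. The new rule returns $g_k$ if the first label lies in $Y_k$, and otherwise follows the old rule.
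\end{IEEEproof}

\section{Null sets and Fubini's theorem}

Let $\non$ be the least cardinality of a set of reals that is not Lebesgue null, and let $\cov$ be the least number of null sets covering the line. Neither cardinal changes if the line is replaced with a non-atomic standard probability space. Our negative results assume that
\begin{equation}
\non<\cov. \tag{H}
\end{equation}
This holds in the random real model, obtained by adding $\aleph_2$ random reals to a model of CH \cite{blass}. Thus each of CH and (H) is consistent with ZFC, if ZFC is consistent.

A set is {\em thick} if every Borel set containing it has full measure. The next lemma is a one-sided form of the strong Fubini theorem, with the standard proof (cf.\ \cite{freiling,shipman}).

\begin{lemma}
\label{l:fubini}
Assume (H). Let $I,J$ be bounded non-degenerate intervals, and let $0\leq\alpha\leq\beta$ be functions on $I\times J$. Suppose that each $\alpha(x,\cdot)$ is Borel with integral at least $A$, and each $\beta(\cdot,y)$ is Borel with integral at most $B$. Then $A\abs I\leq B\abs J$.
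\end{lemma}

\begin{IEEEproof}
The rational translates of a non-null set have a thick union, so $I$ has a thick subset $V$ of cardinality $\non$. For each $x\in V$, the strong law of large numbers gives
\[\liminf_{M\to\infty}\frac1M\sum_{m\leq M}\alpha(x,y_m)\geq\frac A{\abs J}\]
for almost every sequence $(y_m)\in J^{\N}$. By (H), one sequence serves all $x\in V$. The same inequality with $\beta$ in place of $\alpha$ then holds on a Borel set of points $x$ containing $V$, hence almost everywhere. Fatou's lemma yields $A\abs I/\abs J\leq B$.
\end{IEEEproof}

\section{Predictive PAC learnability}

We begin with the positive results. The first answers the two questions from \cite{P10} quoted in the Introduction, and needs only a small change to the argument given there.

\begin{proposition}
\label{p:souslin}
Let $\mathscr F$ be a uniform Glivenko--Cantelli class which is universally separable or image admissible Souslin. Then every rule returning a member of $\mathscr F$ consistent with the sample is predictively PAC.
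\end{proposition}

\begin{IEEEproof}
Fix $f\in\mathscr F$. For a probability measure $\theta$ and $\sigma=(x_1,\ldots,x_n)$, put
\[Z(\theta,\sigma)=\sup_{g\in\mathscr F}\Bigl(\E_\theta\abs{g-f}-\frac1n\sum_{i\leq n}\abs{g-f}(x_i)\Bigr)\geq0.\]
In the separable case this is a countable supremum. In the Souslin case the sets $\{Z>a\}$ are analytic. Either way $Z$ is universally measurable in the pair $(\theta,\sigma)$.

Let $u_n$ be the supremum, over i.i.d.\ laws, of the expected Glivenko--Cantelli deviation of $\mathscr F$. The symmetrization and contraction inequalities \cite{LT} give an absolute constant $K$ with
\begin{equation}
\label{eq:z}
\int Z(\theta,\sigma)\,\theta^n(d\sigma)\leq K(u_n+n^{-1/2})\to0.
\end{equation}
Now let $\theta$ be the random measure directing $P$. Almost surely $P_\sigma=\E(\theta\mid\sigma)$ as measures, so consistency gives $\err(\sigma)\leq\E(Z\mid\sigma)$. Apply (\ref{eq:z}) and Markov's inequality.
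\end{IEEEproof}

The second result needs no measurability of the class. Its proof combines the usual passage from PAC rules to leave-one-out rules (cf.\ \cite{DS}) with the well-ordering idea of \cite{P11}. The rule of \cite{P11} returns the first consistent hypothesis and relies on uniform convergence. As this is unavailable here, we use the well-ordering only to select a countable subclass.

\begin{theorem}
\label{th:ch}
Let $\mathscr F$ be PAC learnable or uniform Glivenko--Cantelli, and let $\abs{\mathscr F}\leq\aleph_1$. Then $\mathscr F$ has a predictively PAC rule whose predictive errors are Borel functions. Under CH the restriction on cardinality is automatic.
\end{theorem}

\begin{IEEEproof}
There are a rule $\mathcal L$ and numbers $\kappa_m\to0$ bounding its expected error on $m$ i.i.d.\ examples, for all targets and all finitely supported measures. In the Glivenko--Cantelli case this follows from (\ref{eq:z}), which raises no measurability questions for such measures.

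First consider a countable subclass ${\mathscr G}=\{g_k\colon k\in\N\}$. Fix $m\geq1$ and put $r=m+1$. For $x\in\Omega^r$ let $K_x$ consist of all $p\in[0,1]^{[r]\times\N}$ such that
\begin{enumerate}
\item $p_{ik}=p_{il}$ whenever $g_k(x_j)=g_l(x_j)$ for all $j\neq i$;
\item $\frac1r\sum_{i\leq r}\abs{p_{ik}-g_k(x_i)}\leq e\kappa_m$ for every $k$.
\end{enumerate}
The set $K_x$ is non-empty. Indeed, draw $j_1,\ldots,j_m$ independently and uniformly from $[r]$, and let $p_{ik}$ be the mean of
\[{\mathcal L}\bigl(g_k\res(x_{j_1},\ldots,x_{j_m})\bigr)(x_i)\]
given that $i$ is not drawn. The first condition is clear. The second holds because the conditioning event has probability $(1-1/r)^m\geq1/e$. The set $\{(x,p)\colon p\in K_x\}$ is Borel with compact sections, so it has a Borel selector $p(x)$ (\cite{kechris}, Theorem 18.18).

Define a rule ${\mathcal M}_{\mathscr G}$ on samples of size $m$ as follows. If no $g_k$ is consistent with the sample, return $0$. Otherwise take the first consistent $g_k$. At a sample point, repeat its label. At a new point $y$, sort $y$ and the sample points in a fixed Borel linear order, obtaining $x\in\Omega^r$ with $y=x_i$, and predict $p_{ik}(x)$. This prediction is jointly Borel in the labelled sample and $y$. On any $r$ examples consistent with a member of $\mathscr G$, the average leave-one-out loss is at most $e\kappa_m$.

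Now write ${\mathscr F}=\{f_\alpha\colon\alpha<\omega_1\}$, allowing repetitions, and let ${\mathcal M}_\alpha$ be the above rule for $\{f_\beta\colon\beta\leq\alpha\}$. The {\em rank} of a labelled block is the least $\alpha$ for which $f_\alpha$ is consistent with it. Given $n\geq3$ examples, put $r=\lfloor\sqrt{n+1}\rfloor$. Divide the first $r^2-1$ examples into $r-1$ blocks of size $r$ and a last block of size $m=r-1$. Let $\alpha$ be the largest rank of the first $r-1$ blocks, and apply ${\mathcal M}_\alpha$ to the last block.

For a target $f_\xi$ only the countably many ranks $\alpha\leq\xi$ occur, each on a Borel set. Hence the loss at $X_{n+1}$ is Borel in $(X_1,\ldots,X_{n+1})$. Complete the last block with $X_{n+1}$. By exchangeability, its rank exceeds all the other ranks with probability at most $1/r$. On the complementary event it is consistent with some $f_\beta$, $\beta\leq\alpha$. Both that event and $\alpha$ are invariant under permutations of the completed block. Averaging over these permutations gives
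\[\E(\err)\leq e\kappa_{r-1}+1/r\to0,\]
uniformly in $f$ and $P$. Markov's inequality finishes the proof.
\end{IEEEproof}

\section{A concept class}

Our first main result shows that the measurability assumption in Proposition \ref{p:souslin} cannot be removed, even if one asks only for the existence of a successful rule.

\begin{theorem}
\label{th:concept}
There is a class $\mathscr C$ of compact subsets of a locally compact Polish space with the following properties.
\begin{enumerate}
\item Every point lies in at most two members of $\mathscr C$, and $\mathscr C$ is uniform Glivenko--Cantelli.
\item $\mathscr C$ has a strongly measurable PAC rule with sample complexity $2/(\delta\e)$.
\item Under (H), $\mathscr C$ is unpredictable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $D=\F_2^{\N}$, with Haar probability measure $\lambda$ and unit vectors $e_1,e_2,\ldots$. For each $N$ use a Hamel basis to choose a linear map $c_N\colon D\to\F_2^N$ which sends $e_{mN+i}$ to the $i$-th unit vector, for all $m\geq0$ and $i\in[N]$. We identify elements of $\F_2^N$ with subsets of $[N]$.

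The domain $\Omega$ is the disjoint union of the spaces $D\times D\times[N]$, $N\geq1$. In the $N$-th summand, call the sets $\{(u,v)\}\times[N]$ {\em fibres}, and call the sets $D\times\{v\}\times[N]$ and $\{u\}\times D\times[N]$ {\em lines}. Each line carries one concept:
\[H_v=D\times\{v\}\times c_N(v),\quad V_u=\{u\}\times D\times c_N(u).\]
Let $\mathscr C$ consist of all these concepts, for all $N$.

{\em Uniform convergence.} Each point lies on two lines, hence in at most two concepts. A point of a shattered triple would lie in four, so the VC dimension is at most two. Given $\mu$, only countably many lines have positive measure. Their concepts obey the Vapnik--Chervonenkis bound for countable classes of dimension two, which does not depend on $\mu$. Almost surely no two sample points lie on a common null line. All the remaining concepts then have measure zero and empirical measure at most $1/n$. This proves 1).

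{\em Learning from i.i.d.\ inputs.} If the positive examples occupy two or more fibres, at most one concept contains them all, and we return it. If they occupy a single fibre $F=\{(u,v)\}\times[N]$, we return the first of $H_v\cap F$, $V_u\cap F$ that is consistent with the sample. If there are no positive examples, or no set as described, we return $\emptyset$.

Given $\mu$, only countably many possible outputs have positive measure, and each is returned on a Borel set of samples. Thus the rule is strongly measurable. For a fixed target the loss is Borel outside the null event that the test point shares a null fibre with a sample point. Finally, on a sample labelled by a concept the output is consistent, and it is unchanged as long as at most two particular examples are retained. These are two positive examples from different fibres, or else one positive example together with, if necessary, an example refuting $H_v\cap F$. The leave-one-out principle with $k=2$ proves 2).

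{\em Exchangeable inputs.} Suppose that some rule satisfies $P^\ast\{\err>\e\}\leq\delta$ at a sample size $n$, for all targets and all $P$, where $\e,\delta<1/2$. Choose $N$ with $1-n/N>2\e$, work in the $N$-th summand, and write $c=c_N$.

Let $U,W_1,W_2,\ldots$ be independent, with $U$ uniform on $D$ and each $W_k$ uniform on $[N]$. Use the inputs $X_k=(U,v,W_k)$ for the target $H_v$, and $X_k=(u,U,W_k)$ for the target $V_u$. These sequences are exchangeable, and the predictive law is uniform on the fibre of $X_1$.

We obtain Borel sets $A_v,B_u\subseteq D\times[N]^n$ of measure at least $1-\delta$ with the following meaning. Consider the sample with indices $w\in[N]^n$ in the fibre over $(u,v)$. The mean error of the rule on this fibre is at most $\e$ for the target $H_v$ if $(u,w)\in A_v$, and for the target $V_u$ if $(v,w)\in B_u$.

Let $\bar w\in\F_2^N$ be the set of indices missing from $w$. If $c(u)=c(v)+\bar w$, the two targets give the same labelled sample, while their distance on the fibre exceeds $2\e$. Therefore
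\begin{equation}
\label{eq:conflict}
c(u)=c(v)+\bar w,\ (u,w)\in A_v\ \Longrightarrow\ (v,w)\notin B_u.
\end{equation}

Let $S\subseteq D$ be the linear span of the $e_i$ and of a non-null set of cardinality $\non$. The sets $S_b=S\cap c^{-1}(b)$ are the finitely many cosets of $S_0$ in $S$, so none is null. The subgroup $S_0$ is dense in $D$, because the value of $c$ can be corrected using arbitrarily late coordinates. A measurable hull of $S_b$ is invariant, modulo null sets, under this dense subgroup, and so has full measure. Thus each $S_b$ is thick.

Let $T_m$ be the span of $e_{mN+1},\ldots,e_{mN+N}$. With $w$ uniform on $[N]^n$, put
\[\varphi_{m,v}(u)=\Pr\nolimits_w\{(u+t,w)\in A_v\mbox{ for all }t\in T_m\}.\]
This is a Borel function of $u$. The groups $T_m$ have $2^N$ elements each and shrink to $0$. Since translation is continuous in $L^1$, the integrals $\int\varphi_{m,v}\,d\lambda$ converge, as $m\to\infty$, to the measure of $A_v$. By the strong law for bounded independent variables,
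\begin{equation}
\label{eq:slln}
\liminf_{M\to\infty}\frac1M\sum_{m\leq M}\varphi_{m,v}(u_m)\geq1-\delta
\end{equation}
for almost every sequence $(u_m)\in D^{\N}$. As $\abs S<\cov$, we can fix one sequence satisfying (\ref{eq:slln}) for all $v\in S$.

The map $c$ sends $u_m+T_m$ bijectively onto $\F_2^N$. Let $u(m,a)$ be the point sent to $a$, and define Borel functions of $v$ by
\[\chi_{m,b}(v)=\Pr\nolimits_w\{(v,w)\notin B_{u(m,b+\bar w)}\}.\]
By (\ref{eq:conflict}), $\chi_{m,b}(v)\geq\varphi_{m,v}(u_m)$ for $v\in S_b$. Hence $\liminf_M\frac1M\sum_{m\leq M}\chi_{m,b}\geq1-\delta$ on the thick set $S_b$, and so almost everywhere. Fatou's lemma gives
\[\liminf_{M\to\infty}\frac1M\sum_{m\leq M}2^{-N}\sum_b\int\chi_{m,b}\,d\lambda\geq1-\delta.\]
For each $w$, the vector $a=b+\bar w$ runs through $\F_2^N$ together with $b$. Consequently $2^{-N}\sum_b\int\chi_{m,b}\,d\lambda$ is the average over $a$ of the measure of the complement of $B_{u(m,a)}$, and is at most $\delta$. This contradicts $\delta<1/2$.
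\end{IEEEproof}

\begin{remark}
No extra axiom is needed to see that the conclusion of Proposition \ref{p:souslin} fails for $\mathscr C$. Take a consistent rule which, on a sample from the fibre over $(u,v)$, returns $V_u$ whenever possible. For the target $H_v$ its predictive error is at least $1-n/N$ whenever $c(u)=c(v)+\bar w$. This event has outer probability one, since the level sets of $c$ are thick.
\end{remark}

\section{A single neuron}

The class $\mathscr C$ was defined using non-measurable maps. Our second main result concerns a Borel family, and shows that the Glivenko--Cantelli assumption cannot be weakened to PAC learnability.

\begin{theorem}
\label{th:neuron}
There is an upper semicontinuous function $\psi\colon\R\to[0,1]$ with meagre range such that the class of functions
\[f_z(a,b)=\psi(az+b),\quad z\in\R,\]
on $\Omega=(0,\infty)\times\R$ is PAC learnable with sample complexity $3/(\delta\e)$ and is, under (H), unpredictable.
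\end{theorem}

We first describe the labels on a single fibre. They form a compact analogue of the tree-like classes used in multiclass learning (cf.\ \cite{BCDMY}).

Fix $N\geq2$, and let $G$ be the profinite completion of
\[\langle s_1,\ldots,s_N\mid s_1^2=\cdots=s_N^2=1\rangle.\]
It is a compact, metrizable, totally disconnected group, topologically generated by the $s_i$. Any assignment to the $s_i$ of elements of order at most two in a finite or profinite group extends to a continuous homomorphism on $G$. In particular, there are homomorphisms $\pi_i\colon G\to\F_2$ with $\pi_i(s_j)=1$ exactly when $j=i$.

For $S\subseteq[N]$ let $G_S$ be the closed subgroup generated by the $s_j$ with $j\notin S$, and write $G_i=G_{\{i\}}$. Then
\begin{equation}
\label{eq:meet}
G_S=\bigcap_{i\in S}G_i.
\end{equation}
Indeed, the endomorphism which kills $s_i$ and fixes the other generators is the identity on $G_i$. The composition of these endomorphisms over $i\in S$ therefore fixes the intersection pointwise, and its image is $G_S$. The other inclusion is clear.

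Let ${\mathcal T}_S$ be the bipartite graph in which each coset $gG_S$ is joined to the pairs $(i,gG_{S\setminus\{i\}})$, $i\in S$. The following fact belongs to profinite Bass--Serre theory \cite{ribes}; we give a direct proof.

\begin{lemma}
\label{l:forest}
The graph ${\mathcal T}_S$ has no cycles.
\end{lemma}

\begin{IEEEproof}
A cycle gives $g_0,\ldots,g_{r-1}$ in distinct cosets of $G_S$, with $r\geq2$, and indices $i_1,\ldots,i_r\in S$ such that, putting $g_r=g_0$,
\[h_l:=g_{l-1}^{-1}g_l\in G_{S\setminus\{i_l\}}.\]
The two neighbours of $g_0G_S$ on the cycle are distinct, so $i_r\neq i_1$. Write $i=i_1$.

Since $G_S$ is closed, the $r$ cosets have disjoint images in some finite continuous quotient $Q$ of $G$. Let $\phi\colon Q\to\F_2$ be the indicator of the image of $g_0G_S$. Define involutions of $Q\times\F_2$ by
\begin{align*}
(q,t)s_i&=(qs_i,\ t+\phi(q)+\phi(qs_i)),\\
(q,t)s_j&=(qs_j,\ t)\qquad(j\neq i).
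\end{align*}
They extend to a continuous right action of $G$ which covers right multiplication on $Q$. Checking on generators, we see that $G_{S\setminus\{i\}}$ preserves $t+\phi(q)$, while $G_{S\setminus\{j\}}$ preserves $t$ for $j\in S\setminus\{i\}$.

Apply $h_1,\ldots,h_r$ in turn to $(g_0,0)$. The first step changes $t$ to $1$. The intermediate steps preserve $t$, because $\phi$ vanishes at both their ends. So does the last step, because $i_r\neq i$. We arrive at $(g_0,1)$, although $h_1\cdots h_r=1$.
\end{IEEEproof}

Next, fix a Cantor set $C\subseteq[0,1]$ whose elements are algebraically independent over $\mathbb Q$. Such sets go back to an explicit construction of von Neumann \cite{vN}.

\begin{lemma}
\label{l:two}
For distinct $(a,b),(a',b')\in\Omega$, at most two numbers $z$ satisfy both $az+b\in C$ and $a'z+b'\in C$.
\end{lemma}

\begin{IEEEproof}
Three such numbers give $c_1<c_2<c_3$ and $c_1'<c_2'<c_3'$ in $C$ with
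\[(c_3-c_1)(c_2'-c_1')=(c_3'-c_1')(c_2-c_1).\]
By algebraic independence, this is an identity of polynomials in the distinct elements involved. The linear form $c_3-c_1$ does not divide $c_2-c_1$, so it divides $c_3'-c_1'$. Hence $c_1=c_1'$ and $c_3=c_3'$. The two affine maps agree at two points, and so coincide.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:neuron}]
For each $N\geq2$ choose a topological embedding $\iota_N$ of the corresponding group $G$ into $C$, with disjoint images for different $N$. For $i\in[N]$ choose a continuous map $\ell_{N,i}\colon G\to(0,1)$ whose level sets are the cosets $gG_i$, such that
\[\abs{\ell_{N,i}(g)-\pi_i(g)}\leq1/N,\]
where $\pi_i(g)$ is read as $0$ or $1$. This is possible because $G/G_i$ is compact, metrizable and totally disconnected, and $\pi_i$ factors through it. The ranges of these maps are compact and nowhere dense, so we can choose them successively to be pairwise disjoint.

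Put $o_{N,i}=2(N^2+i)$, define
\[\psi(\iota_N(g)+o_{N,i})=\ell_{N,i}(g),\]
and let $\psi=0$ elsewhere. The function $\psi$ is positive and continuous on a closed set and vanishes outside it. It is therefore upper semicontinuous, and its range is meagre.

Call $\{(a,b+o_{N,i})\colon i\in[N]\}$ the {\em fibre} of size $N$ with {\em base} $(a,b)$. If $az+b=\iota_N(g)$, then $f_z$ takes the values $\ell_{N,i}(g)$ on this fibre. For a fixed $z$ such fibres partition $\{f_z\neq0\}$, and they have distinct bases. A non-zero label reveals $N$ and $i$, hence the fibre of the example.

{\em Learning from i.i.d.\ inputs.} Using the Axiom of Choice, root every component of every forest ${\mathcal T}_S$ at a vertex of the form $gG_S$. On a sample labelled by some $f_z$, proceed as follows. (On other samples return $0$.)

(a) If all labels vanish, return $0$.

(b) If the non-zero labels come from two or more fibres, at most two weights are consistent with the sample, by Lemma \ref{l:two}. Return the function with the least consistent weight.

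(c) If they come from one fibre, predict $0$ outside it, and repeat the labels at the set $S'$ of observed indices. By (\ref{eq:meet}), these labels determine a coset $gG_{S'}$. At an index $i\notin S'$, find the parent of the vertex $(i,gG_{S'})$ in ${\mathcal T}_{S'\cup\{i\}}$, and predict the value of $\ell_{N,i}$ on that coset.

Consider $n+1$ labelled points. If they fall under (a), there are no leave-one-out mistakes. Under (b), two examples from different fibres and at most one further example determine the set of consistent weights. Every other point is predicted correctly, so there are at most three mistakes. Under (c), only unrepeated points of the fibre can be mispredicted. Let $S$ be the set of indices present, and let $gG_S$ be the true coset. If $\abs S=1$, there is at most one mistake. Otherwise a mistake at $i$ requires $(i,gG_{S\setminus\{i\}})$ to be the parent of $gG_S$ rather than its child, which happens for at most one $i$.

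Now fix the target and $\mu$. The three cases are Borel sets of samples, and in case (b) the chosen weight is Borel by the Lusin--Novikov theorem (\cite{kechris}, Theorem 18.10). The choice of roots matters only when the test point shares a fibre of the target with a sample point. Outside a null event, this is one of the countably many such fibres of positive measure. Thus the loss is $\mu^{n+1}$-measurable, and the leave-one-out principle applies with $k=3$.

{\em Exchangeable inputs.} Suppose that some rule satisfies $P^\ast\{\err>\e\}\leq\delta$ at a sample size $n$, for all targets and all $P$, where $\e,\delta<1/2$. Choose $N>\max(n,2)$ with
\[(1-n/N)(1-2/N)>2\e,\]
and omit the subscript $N$. Let $R,g,W_1,W_2,\ldots$ be independent, with $R$ uniform on $[1,2]$, $g$ Haar distributed on $G$, and each $W_k$ uniform on $[N]$. For the target $f_z$ use the exchangeable inputs
\[X_k=\bigl(1/R,\ \iota(g)-z/R+o_{W_k}\bigr).\]
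Then $f_z(X_k)=\ell_{W_k}(g)$. For the given $z$, the point $X_1$ determines $R$ and $g$, so the predictive law is uniform on the fibre with base $(1/R,\iota(g)-z/R)$.

Let $\rho$ be the law of $\xi=(R,g,w)$, where $w=(W_1,\ldots,W_n)$. For each $z$ there is a Borel set $E_z$ of triples $\xi$, with $\rho(E_z)\geq1-\delta$, on which the predictive error for $f_z$ is at most $\e$.

Let $\gamma_w$ be the product, in increasing order, of the $s_j$ with $j$ missing from $w$. Put
\[\tau\xi=(R,g\gamma_w,w),\quad\Delta(\xi)=R\bigl(\iota(g\gamma_w)-\iota(g)\bigr).\]
The map $\tau$ preserves $\rho$. If $z'=z+\Delta(\xi)$, then $(z,\xi)$ and $(z',\tau\xi)$ produce the same fibre and the same sample points. They also produce the same labels, because $\gamma_w\in G_j$ for each $j$ occurring in $w$. For every other $j$ we have $\pi_j(\gamma_w)=1$, so the two targets differ there by at least $1-2/N$. Their distance on the fibre exceeds $2\e$, and therefore
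\begin{equation}
\label{eq:conflict2}
\xi\in E_z\ \Longrightarrow\ \tau\xi\notin E_{z+\Delta(\xi)}.
\end{equation}

Since $\gamma_w\neq1$, the variable $\Delta$ is uniform on a non-degenerate interval given $(g,w)$. Its law thus has a Borel density $k$, vanishing outside $[-2,2]$. Disintegrate $\rho=\int\rho_t\,k(t)\,dt$. After changing $k$ on a null set, we may assume that $\rho_t$ is concentrated on $\{\Delta=t\}$ whenever $k(t)>0$. Define
\begin{align*}
\alpha(z,z')&=k(z'-z)\,\rho_{z'-z}(E_z),\\
\beta(z,z')&=k(z'-z)\,\rho_{z'-z}\{\xi\colon\tau\xi\notin E_{z'}\}.
\end{align*}
By (\ref{eq:conflict2}), $\alpha\leq\beta$ everywhere. Each $\alpha(z,\cdot)$ is Borel, vanishes outside $[z-2,z+2]$, and has integral $\rho(E_z)\geq1-\delta$. Each $\beta(\cdot,z')$ is Borel, with integral $1-\rho(E_{z'})\leq\delta$. Lemma \ref{l:fubini}, applied to $I=[0,L]$ and $J=[-2,L+2]$, gives
\[(1-\delta)L\leq\delta(L+4).\]
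This is false for large $L$.
\end{IEEEproof}

\begin{remark}
In both lower bounds the first input determines the mixture component. Measuring the error conditionally on that component, as proposed in \cite{SK}, therefore leads to the same conclusions.
\end{remark}

\begin{corollary}
If ZFC is consistent, each of the following statements is independent of it.
\begin{enumerate}
\item Every uniform Glivenko--Cantelli class is predictively PAC learnable.
\item The class of Theorem \ref{th:neuron} is predictively PAC learnable.
\item Every PAC learnable class which is both universally separable and image admissible Souslin is predictively PAC learnable.
\end{enumerate}
Moreover, under (H) there is a universally separable unpredictable class with a strongly measurable PAC rule.
\end{corollary}

\begin{IEEEproof}
Under CH all three statements follow from Theorem \ref{th:ch}. Under (H) the first two fail by Theorems \ref{th:concept} and \ref{th:neuron}. Adding countably many functions preserves unpredictability and the Souslin property. Hence Lemma \ref{l:sep}, applied to the neuron, refutes the third statement. Applied to $\mathscr C$, it gives the last assertion.
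\end{IEEEproof}

\section{Conclusion}

De Finetti's decomposition does not by itself carry learnability from i.i.d.\ to exchangeable inputs. It does so for uniform Glivenko--Cantelli classes satisfying either of the two usual measurability conditions. Once uniform convergence or measurability is given up, the answer depends on the axioms. The last assertion of the Corollary uses the definitions of \cite{P10} unchanged, so Theorem 4.2 of that paper cannot be strengthened in ZFC to the form announced in its abstract.

We leave three questions open. We have not claimed strong measurability for the rules of Theorems \ref{th:ch} and \ref{th:neuron}. Does ZFC prove that an image admissible Souslin class with a strongly measurable PAC rule is predictively PAC learnable? Does it prove the same for every uniform Glivenko--Cantelli class of VC dimension one? Can the activation in Theorem \ref{th:neuron} be made continuous?

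\end{document}
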